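\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{\LARGE\bf Rest Points of Quantized Consensus ADMM:\\
A Fourth-Root Law for the Penalty Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consensus ADMM with finite-time quantized averaging is known to approach a neighborhood of the optimal solution. We ask whether it has any state at which it can stay. The exact and the linearized method have the same such states, which we call rest points, and we determine how large the penalty $\rho$ must be to guarantee one. For $\mu$-strongly convex and $L$-smooth costs on $\R^n$, a penalty of order $L+(L-\mu)n^{1/4}$ is sufficient for every number $N$ of nodes, and it is necessary when $N\ge n$. Below this order there are instances on which neither method settles, whatever its initialization. For quadratic costs the dimension drops out, and a penalty of order $L+(L-\mu)\sqrt{\log N}$ suffices. When $\rho/L>1$ is fixed and $n\ge N$, the factor $\sqrt{\log N}$ is optimal. In particular, no penalty rule that depends only on $\mu<L$ guarantees a rest point, even for quadratic costs.
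\end{abstract}

\section{Introduction}

In a digital network, the nodes that solve a distributed optimization problem can agree only on points of a lattice. The optimal solution is rarely one of them, so convergence theorems promise a neighborhood of it. Inside that neighborhood the iterates may come to rest, or they may move forever. The difference matters in practice, since a repeated iterate is the simplest signal on which all nodes can stop or refine their quantizer together. The iterates can come to rest only if the algorithm has a fixed point. This paper studies when the Alternating Direction Method of Multipliers (ADMM) \cite{boyd} with quantized averaging has one.

\noindent\textbf{Existing Literature.}
Han, Du, Johansson and Rikos \cite{han} combine linearized consensus ADMM with a finite-time quantized averaging protocol for digraphs \cite{protocol}. They establish linear convergence of their method, DQLCA, to a neighborhood of the optimum when
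\begin{equation}\label{eq:han}
\rho>\frac{(\sum_iL_i)^2}{N\sum_i\mu_i}.
\end{equation}
They also observe numerically that it has the same error floors as the quantized ADMM of \cite{async}, which solves its subproblems exactly. Neighborhood guarantees are available for gradient descent \cite{quagd} and Nesterov's method \cite{wu} with this type of averaging. The refinement and stopping rules of \cite{stopping} are triggered when the iterates stall. None of these guarantees provides a fixed point.

More is known when quantized values are exchanged once per iteration over an undirected graph. Quantized averaging \cite{elchamie} and quantized ADMM for averaging \cite{zhuchen} either converge in finite time or cycle, and \cite{zhuhong} treats more general costs. In those schemes each node rounds its own state. In \cite{han} every node rounds its proposal, and the mean of the rounded proposals is rounded again. To our knowledge, the existence of fixed points under this double rounding has not been studied.

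\noindent\textbf{Contribution.}
We show that the exact and the linearized method have the same rest points, and we prove the following.

\noindent\textbf{A.}
For smooth strongly convex costs and $N\ge n$, the penalty needed to guarantee a rest point is $\Theta(L+(L-\mu)n^{1/4})$. The upper bound holds for every $N$ (Theorems~\ref{thm:exist} and~\ref{thm:none}).

\noindent\textbf{B.}
For quadratic costs, $O(L+(L-\mu)\sqrt{\log N})$ suffices in every dimension. The same holds for fixed twice differentiable costs once the lattice is fine enough. Conversely, a penalty of order $\sqrt{L^2-\mu^2}\,(\log\min\{n,N\})^{1/4}$ is necessary (Theorems~\ref{thm:qexist} and~\ref{thm:qnone}). For a fixed ratio $\rho/L>1$ and $n\ge N$, these bounds show that the largest admissible value of $1-\mu/L$ is $\Theta(1/\sqrt{\log N})$.

\section{Notation and Background}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\one$ for the all-ones vector, and $e_j$ for the $j$-th unit vector. Floors and inequalities of vectors are taken componentwise. We set $t_+=\max\{t,0\}$ and $\clip(t)=\max\{-1,\min\{1,t\}\}$. Nodes are indexed by $i$ and coordinates by $j$ or $l$.

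\subsection{Network}

There are $N\ge2$ nodes on a strongly connected digraph whose diameter they know. The graph affects the running time of the averaging protocol but not its output, so it plays no further role.

\subsection{Quantized Averaging}

Fix a quantization level $\Delta>0$. On inputs $y_1,\dots,y_N\in\R^n$, the protocol of \cite[Algorithm~2]{han} returns to every node
\begin{equation}\label{eq:Q}
\mathcal Q\big((y_i)_i\big)=\Delta\bigg\lfloor\frac1N\sum_{i=1}^N\Big\lfloor\frac{y_i}{\Delta}\Big\rfloor\bigg\rfloor .
\end{equation}
Indeed, by conservation of mass, the mean of the $\lfloor y_i/\Delta\rfloor$ is a positively weighted average of the ratios held by the nodes. In each coordinate, the protocol outputs $m\Delta$, with $m\in\Z$, when all ratios lie in $[m,m+1]$ and at least one is below $m+1$. Hence $m$ is the floor of that mean.

\section{Problem Formulation}

\subsection{Rest Points}

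The nodes seek the minimizer $z^*$ of $\sum_if_i$, where $f_i:\R^n\to\R$ is known only to node $i$. Given a penalty $\rho>0$, we call $z\in\Delta\Z^n$ a \emph{rest point} if
\begin{equation}\label{eq:rest}
z=\mathcal Q\big((z-\nabla f_i(z)/\rho)_i\big).
\end{equation}
With exact averaging, \eqref{eq:rest} would be the optimality condition $\sum_i\nabla f_i(z)=0$. We work in lattice units $u=z/\Delta$ and put
\[
h_i(u)=-\frac{\nabla f_i(\Delta u)}{\rho\Delta},\qquad S(u)=\sum_{i=1}^N\lfloor h_i(u)\rfloor .
\]
The $j$-th component of $h_i$ is $h_{ij}$, and $\bar h=\frac1N\sum_ih_i$. A point $u\in\Z^n$ is a rest point exactly when
\begin{equation}\label{eq:window}
0\le S_j(u)\le N-1\qquad\text{for all }j.
\end{equation}
We call $u\in\Z^n$ a \emph{weak rest point} if \eqref{eq:window} can be achieved by arbitrarily small changes of the vectors $h_i(u)$. An instance is \emph{restless} if it has no weak rest point, and hence no rest point.

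\subsection*{Assumptions}

\begin{assumption}\label{ass}
Each $f_i$ is $\mu_i$-strongly convex and has an $L_i$-Lipschitz gradient, where $0<\mu_i\le L_i$.
\end{assumption}

An instance has \emph{constants $(\mu,L)$} if Assumption~\ref{ass} holds with $\mu_i=\mu$ and $L_i=L$ for all $i$. Define
\[
\alpha_i=\frac{L_i+\mu_i}{2\rho},\qquad \beta_i=\frac{L_i-\mu_i}{2\rho},
\]
and drop the index when the constants are common. Assumption~\ref{ass} is equivalent to
\begin{equation}\label{eq:normal}
h_i(u)=-\alpha_iu-\nabla W_i(u)
\end{equation}
for functions $W_i$ with $\beta_i$-Lipschitz gradients. Our question is which penalties guarantee a rest point for every instance with given constants.

\begin{remark}\label{rem:trivial}
No penalty $\rho<L$ does so. Take $h_i(u)=\frac12\one-\frac L\rho(u+\frac12\one)$ for all $i$. Then $h_{ij}<0$ when $u_j\ge0$, and $h_{ij}>1$ when $u_j\le-1$. This quadratic instance is restless.
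\end{remark}

\section{Overview of Quantized Consensus ADMM}

\subsection{Exact Method}

The exact method \cite{boyd,async} iterates
\begin{subequations}
\begin{align}
x_i^{[k+1]}&=\arg\min_x\Big\{f_i(x)+x^\top\lambda_i^{[k]}+\tfrac\rho2\|x-z^{[k]}\|^2\Big\},\label{eq:x}\\
z^{[k+1]}&=\mathcal Q\big((x_i^{[k+1]}+\lambda_i^{[k]}/\rho)_i\big),\label{eq:z}\\
\lambda_i^{[k+1]}&=\lambda_i^{[k]}+\rho\big(x_i^{[k+1]}-z^{[k+1]}\big).\label{eq:lam}
\end{align}
\end{subequations}
The nodes may start with different copies of $z^{[0]}$. For $k\ge1$ they share a lattice point $z^{[k]}=\Delta u^{[k]}$.

\subsection{Linearized Method}

DQLCA \cite{han} replaces \eqref{eq:x} by
\begin{equation}\label{eq:xlin}
x_i^{[k+1]}=z^{[k]}-\big(\nabla f_i(z^{[k]})+\lambda_i^{[k]}\big)/\rho .
\end{equation}
The multipliers then cancel in \eqref{eq:z}, and for $k\ge1$,
\begin{equation}\label{eq:map}
u^{[k+1]}=u^{[k]}+\lfloor S(u^{[k]})/N\rfloor .
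\end{equation}
This is also the recursion of \cite{quagd} with step size $1/\rho$, so our results apply to that method too.

\section{Existence of Rest Points}

\subsection{Supporting Lemmas}

The first lemma ties rest points to the two methods. It is consistent with the equal error floors reported in \cite{han}.

\begin{lemma}\label{lem:same}
Let Assumption~\ref{ass} hold. For either method, the fixed points of the iteration are the triples with $x_i=z$, $\lambda_i=-\nabla f_i(z)$ and $z$ a rest point. On a restless instance, $z^{[k]}$ changes infinitely often under either method, from every initialization.
\end{lemma}
\textit{Proof.} See Appendix~\ref{app:same}. \done

If there is no rest point, the lattice is covered by the $2n$ sets on which some coordinate is pushed up or down. The classical Poincar\'e--Miranda argument finds opposite pushes at two corners of one unit cell, but these corners may differ in all $n$ coordinates. We need corners that differ in only $O(\sqrt n)$ coordinates.

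\begin{lemma}\label{lem:cover}
Let $M\ge2$ be even and $\mathcal B=\{-M,\dots,M\}^n$. Suppose the sets $A_j^+,A_j^-\subseteq\mathcal B$, $1\le j\le n$, cover $\mathcal B$, that $A_j^+$ contains the face $u_j=-M$, and that $A_j^-$ contains the face $u_j=M$. Then for some $j$ there are $u\in A_j^+$ and $u'\in A_j^-$ with
\[
\|u-u'\|_\infty\le1,\qquad\|u-u'\|_1\le\pi\sqrt{n+1}.
\]
\end{lemma}
\textit{Proof.} See Appendix~\ref{app:cover}. \done

For quadratic costs we use a rounding lemma. It follows from the method by which Guo, Fang and Lu \cite{gfl} proved the Koml\'os conjecture, in the form given by Karingula and Lovett \cite{kl}.

\begin{lemma}\label{lem:round}
Let a real matrix $A$ have $n$ columns, each of norm at most $\sqrt N$, and rows of norm at most $1$. For every $x\in\R^n$ there is $u$ with $u_j\in\{\lfloor x_j\rfloor,\lceil x_j\rceil\}$ for all $j$ and
\[
\|A(u-x)\|_\infty\le\Lambda:=20\sqrt{2\ln(8N)} .
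\]
\end{lemma}
\textit{Proof.} See Appendix~\ref{app:round}. \done

The last lemma is the mechanism behind both lower bounds. When the other nodes sit at a rounding threshold, a single node decides whether a coordinate moves. Its influence is then not divided by $N$.

\begin{lemma}\label{lem:switch}
Put $v=u+\frac12\one$, and set $e_i=0$ for $i>n$. Let $V_1,\dots,V_N$ have $\beta$-Lipschitz gradients. Then
\begin{equation}\label{eq:switch}
h_i(u)=\one-\tfrac12e_i-\alpha v-\nabla V_i(v)
\end{equation}
defines an instance with constants $(\mu,L)$. Suppose that $u\in\Z^n$ and $j\le\min\{n,N\}$ satisfy
\begin{gather*}
|\partial_jV_i(v)|<\alpha|v_j|\quad\text{for all }i\ne j,\\
\alpha|v_j|+\sgn(v_j)\,\partial_jV_j(v)>\tfrac12 .
\end{gather*}
Then $S_j(u)\notin[0,N-1]$, and $u$ is not a weak rest point.
\end{lemma}
\textit{Proof.} The first claim follows from \eqref{eq:normal}. If $v_j>0$, then $h_{jj}<0$ and $h_{ij}<1$ for $i\ne j$, so $S_j\le-1$. If $v_j<0$, then $h_{ij}>1$ for all $i$, so $S_j\ge N$. The inequalities on the $h_{ij}$ are strict and survive small changes. \done

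\subsection{Smooth Costs}

\begin{theorem}[Existence]\label{thm:exist}
Let Assumption~\ref{ass} hold, and suppose that for every node $i$,
\begin{equation}\label{eq:suff}
\rho\ge\frac{L_i+\mu_i}2+\frac{\sqrt\pi}2\,(L_i-\mu_i)\,(n+1)^{1/4}.
\end{equation}
Then a rest point exists, for every $N$ and every $\Delta$.
\end{theorem}
\textit{Proof.} See Appendix~\ref{app:exist}. \done

\begin{theorem}[Nonexistence]\label{thm:none}
Let $0<\mu<L$, $\Delta>0$ and $\nu=\min\{n,N\}\ge17$. If
\[
\rho\le\tfrac1{160}(L-\mu)\,\nu^{1/4},
\]
then there is a restless instance with constants $(\mu,L)$. On it, every step of \eqref{eq:map} changes at least $10^{-6}\nu$ coordinates.
\end{theorem}
\textit{Proof.} See Appendix~\ref{app:none}. \done

Together with Remark~\ref{rem:trivial}, which also covers $n<17$, these theorems give the fourth-root law.

\begin{corollary}
Let $N\ge n$. The supremum $\rho^*$ of the penalties at which some instance with constants $(\mu,L)$ has no rest point satisfies
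\[
\rho^*=\Theta\big(L+(L-\mu)\,n^{1/4}\big),
\]
with absolute implied constants.
\end{corollary}

\subsection{Quadratic Costs}

\begin{theorem}[Existence]\label{thm:qexist}
Consider an instance with constants $(\mu,L)$, and let
\[
\rho>\frac{L+\mu}2+29\,(L-\mu)\sqrt{\ln(8N)} .
\]
If the $f_i$ are quadratic, a rest point exists for every $n$ and every $\Delta$. If they are only twice differentiable at $z^*$, a rest point exists for all sufficiently small $\Delta$.
\end{theorem}
\textit{Proof.} See Appendix~\ref{app:qexist}. \done

\begin{theorem}[Nonexistence]\label{thm:qnone}
Let $0<\mu<L$, $\Delta>0$ and $\nu=\min\{n,N\}$. If
\[
\rho\le\tfrac1{17}\sqrt{L^2-\mu^2}\;(\ln\nu)^{1/4},
\]
then there is a restless quadratic instance with constants $(\mu,L)$.
\end{theorem}
\textit{Proof.} See Appendix~\ref{app:qnone}. \done

Since $L^2-\mu^2\ge L(L-\mu)$, the two bounds match in the following sense.

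\begin{corollary}
Let $n\ge N$ and $\rho=rL$ with $r>1$. Every quadratic instance with constants $(\mu,L)$ has a rest point if $1-\mu/L<(r-1)/(29\sqrt{\ln(8N)})$. Some such instance is restless if $1-\mu/L\ge289\,r^2/\sqrt{\ln N}$.
\end{corollary}

\textbf{Comparison with Previous Works.}
For common constants, condition \eqref{eq:han} reads $\rho>L^2/\mu$. By Theorem~\ref{thm:qnone}, for every $\mu<L$ and every such $\rho$, a sufficiently large quadratic problem can be restless. This does not conflict with \cite{han,async,quagd}, whose theorems concern neighborhoods. It shows that their hypotheses cannot also yield convergence of the iterates. A rule that waits for a repeated iterate of \eqref{eq:map} may therefore never fire, from any starting point.

\begin{remark}
Theorems~\ref{thm:exist} and~\ref{thm:qexist} assert that a rest point exists. They do not assert that a given trajectory reaches it. The constants in Theorems~\ref{thm:none} and~\ref{thm:qnone} are not optimized, and these theorems improve on Remark~\ref{rem:trivial} only for very large $\nu$.
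\end{remark}

\section{Numerical Example}

When the nodes have different constants, \eqref{eq:han} fails to give a rest point already in an example that can be checked by hand. Let $n=1$, $N=2$, $\Delta=1$ and
\[
f_1(x)=0.6x^2-1.1x,\qquad f_2(x)=0.1x^2-1.1x .
\]
Condition \eqref{eq:han} requires $\rho>0.7$. At $\rho=1$ we have $h_1(u)=1.1-1.2u$ and $h_2(u)=1.1-0.2u$. Both exceed $1$ for $u\le0$, whereas $h_1<0$ and $h_2<1$ for $u\ge1$. The instance is restless, and DQLCA started at $0$ alternates between $0$ and $1$. Condition \eqref{eq:suff} requires $\rho\ge1.2$. At $\rho=1.2$ we have $h_1(0)=h_2(0)=11/12$, so $0$ is a rest point.

\section{Conclusions and Future Directions}

Quantized consensus ADMM need not have a fixed point, even when the costs are arbitrarily well conditioned. The penalty that guarantees one grows like the fourth root of the dimension for smooth costs on large networks. For quadratic costs it is bounded by a polylogarithmic function of the number of nodes.

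Three questions remain open. For smooth costs with $N\ll n$, we do not know whether a penalty of order $LN^{1/4}$ suffices. For quadratic costs with $L/\mu>1$ fixed, our bounds place the exponent of $\log N$ between $1/4$ and $1/2$. Finally, our existence proofs are topological and give no efficient way to find a rest point.

\appendices

\section{Proof of Lemma \ref{lem:same}}\label{app:same}

At a fixed point, \eqref{eq:lam} gives $x_i=z$. Either \eqref{eq:x} or \eqref{eq:xlin} then gives $\lambda_i=-\nabla f_i(z)$, and \eqref{eq:z} becomes \eqref{eq:rest}. The converse follows by substitution.

Suppose now that $z^{[k]}=z$ for all large $k$. For the linearized method, $z$ is a rest point by \eqref{eq:map}. For the exact method, optimality in \eqref{eq:x} shows that the input of node $i$ in \eqref{eq:z} is $z-\nabla f_i(x_i^{[k+1]})/\rho$, and that $\lambda_i^{[k+1]}=-\nabla f_i(x_i^{[k+1]})$. Put $g^{[k]}=\lambda_i^{[k]}+\nabla f_i(z)$. Then $g^{[k]}=g^{[k+1]}-\rho(x_i^{[k+1]}-z)$, and convexity gives $(x_i^{[k+1]}-z)^\top g^{[k+1]}\le0$. Hence
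\[
\|g^{[k]}\|^2\ge\|g^{[k+1]}\|^2+\rho^2\|x_i^{[k+1]}-z\|^2 .
\]
Thus $x_i^{[k]}\to z$, and the inputs tend to $z-\nabla f_i(z)/\rho$ while the output remains $z$. So $z/\Delta$ is a weak rest point.

\section{Proof of Lemma \ref{lem:cover}}\label{app:cover}

The proof combines anticommuting signs on a grid, as in Huang \cite{huang}, with the tangent potentials used in Dirac-operator proofs of width inequalities \cite{zeidler,wxy}. It uses two classical facts.

\emph{Bernstein's inequality} \cite[Ch.~11]{boas}. If a finite sum $F(t)=\sum_rb_re^{\mathrm i\omega_rt}$ has real frequencies $|\omega_r|\le\epsilon$ and satisfies $|F|\le1$ on $\R$, then $|F'|\le\epsilon$ on $\R$.

\emph{The Bott generator} \cite{abs}. Let $n\ge3$ be odd, and let $\Gamma_1,\dots,\Gamma_n$ be pairwise anticommuting Hermitian matrices of order $2^{(n-1)/2}$ with $\Gamma_j^2=I$. The positive eigenspaces of $\sum_jw_j\Gamma_j$ form a vector bundle $E$ over the unit sphere $\mathbb S^{n-1}$, whose reduced class generates $\tilde K(\mathbb S^{n-1})\cong\Z$. In particular, the direct sum of $E$ and a trivial bundle is never trivial.

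The lemma is evident for $n=1$. If $n$ is even, add one coordinate, extend the given sets as cylinders, and take the two new faces as $A_{n+1}^\pm$. It therefore suffices to prove the bound $\pi\sqrt n$ for odd $n\ge3$.

Suppose this bound fails. Then there is an integer $d>\pi\sqrt n$ such that $\|u-u'\|_1\ge d$ whenever $u\in A_j^+$, $u'\in A_j^-$ and $\|u-u'\|_\infty\le1$. Put $\epsilon=\pi/d$, so that $n\epsilon^2<1$. Choose $\eta>\epsilon$ and $0<\delta<n^{-1/2}$, and then $\Theta\in(0,\pi/2)$, such that
\begin{equation}\label{eq:par}
(1-\delta\sqrt n)^2>n\eta\epsilon,\qquad(\eta-\epsilon)\tan^2\Theta>n\epsilon .
\end{equation}
For $w\in\mathbb S^{n-1}$ put $a_j=(|w_j|-\delta)_+$ and $c_j=\clip(w_j/\delta)$. Then $1-\delta\sqrt n\le\|a\|\le1$, and $c_j=\sgn w_j$ whenever $a_j>0$.

\emph{Step 1: a matrix on the grid.}
Let $\mathcal M^+$ be the partition of $\{-M,\dots,M\}$ into consecutive pairs and the single point $-M$. Let $\mathcal M^-$ be the one with the single point $M$. On $\mathbb C^{\mathcal B}$, let $X_j^\pm$ act on the basis vector $u$ by replacing $u_j$ with its partner in $\mathcal M^\pm$, and let it give zero if $u_j$ is single. Put $Z_j=\diag((-1)^{u_j})$, $Z=Z_1\cdots Z_n$ and
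\[
D=D(w)=\sum_{j:\,a_j>0}a_j\,Z_1\cdots Z_{j-1}X_j^{\sgn w_j}.
\]
This real symmetric matrix depends continuously on $w$. Its summands anticommute with each other and with $Z$. Hence $D^2=\sum_ja_j^2(X_j^{\sgn w_j})^2$ is diagonal, and $\|D\|\le1$.

Call $u$ \emph{exposed} if $u_j=-M\sgn w_j$ for some $j$ with $a_j>0$. If $u$ is not exposed, then $(D^2)_{uu}\ge(1-\delta\sqrt n)^2$.

\emph{Step 2: angles.}
For $\sigma\in\{\pm1\}^n$, the partitions $\mathcal M^{\sigma_1},\dots,\mathcal M^{\sigma_n}$ split $\mathcal B$ into blocks of $\ell_\infty$-diameter at most $1$. On each block $C$ define
\[
\theta_j^\sigma(u)=\max\big\{-\Theta,\ \Theta-\epsilon\operatorname{dist}_1(u,A_j^+\cap C)\big\},
\]
where the $\ell_1$-distance to the empty set is infinite. Since $\epsilon d>2\Theta$, this function equals $\pm\Theta$ on $A_j^\pm$. The convex combination
\[
\theta_j^w=\sum_\sigma\Big(\prod_l\frac{1+\sigma_lc_l}2\Big)\theta_j^\sigma
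\]
is continuous in $w$ and also equals $\pm\Theta$ on $A_j^\pm$. If $D_{uu'}\ne0$, then $u$ and $u'$ are neighbors that share a block for every $\sigma$ of positive weight. Therefore $\theta=\theta^w$ satisfies
\begin{equation}\label{eq:lip}
|\theta_j(u)-\theta_j(u')|\le\epsilon\quad\text{for all $j$, whenever }D_{uu'}\ne0 .
\end{equation}

\emph{Step 3: an invertibility criterion.}
For $\tau\in[0,1]$ and functions $\theta_j:\mathcal B\to[-\Theta,\Theta]$, put $T_j=\diag(\tan\theta_j)$ and define the Hermitian matrix
\[
K=\tau D\otimes I+\eta\sum_jZT_j\otimes\Gamma_j .
\]
Assume that $\tau=0$ or that \eqref{eq:lip} holds. The anticommutation relations give
\begin{multline*}
K^2=\Big(\tau^2D^2+\eta^2\sum_jT_j^2\Big)\otimes I\\
+\tau\eta\sum_jZ(T_jD-DT_j)\otimes\Gamma_j .
\end{multline*}
We have $T_jD-DT_j=R_jY_jR_j$, where $R_j=\diag(\sec\theta_j)$ and $(Y_j)_{uu'}=D_{uu'}\sin(\theta_j(u)-\theta_j(u'))$. The matrix $F(t)=\diag(e^{\mathrm it\theta_j})\,D\,\diag(e^{-\mathrm it\theta_j})$ has norm at most $1$ for all real $t$, and $Y_j=(F(1)-F(-1))/(2\mathrm i)$. Under \eqref{eq:lip}, Bernstein's inequality applies to $\zeta^*F(t)\xi$ for all unit vectors $\zeta,\xi$, and it gives $\|Y_j\|\le\epsilon$. Since $R_j^2=I+T_j^2$, we obtain
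\[
K^2\succeq\Big(\tau^2D^2+\eta(\eta-\epsilon)\sum_jT_j^2-n\eta\epsilon I\Big)\otimes I .
\]
The right side is diagonal. By \eqref{eq:par}, $K$ is invertible provided that every $u\in\mathcal B$ satisfies one of the following:
\begin{itemize}
\item[(a)] $|\theta_j(u)|=\Theta$ for some $j$;
\item[(b)] $\tau=1$ and $u$ is not exposed.
\end{itemize}

\emph{Step 4: a homotopy.}
Fix $w_0\in\mathbb S^{n-1}$. Start from the constant family $w\mapsto K$ given by $\tau=0$ and $\theta=\theta^{w_0}$, and deform it in four stages.
\begin{enumerate}
\item Move $\theta$ linearly to $\theta^w$. Condition (a) holds at every $u$, because the sets $A_j^\pm$ cover $\mathcal B$.
\item Raise $\tau$ to $1$. Both \eqref{eq:lip} and (a) hold.
\item Move each $\theta_j$ linearly to the constant function $\Theta c_j$. This preserves \eqref{eq:lip}. A point exposed through $j$ lies in $A_j^{\sgn w_j}$, so $\theta_j$ keeps the value $\Theta c_j=\pm\Theta$ there, and (a) holds. All other points satisfy (b).
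\item Lower $\tau$ to $0$. Condition (a) holds, because $|c_j|=1$ for some $j$.
\end{enumerate}
The resulting family is $Z\otimes\sum_j\eta\tan(\Theta c_j)\Gamma_j$. Its coefficients have the signs of the $w_j$, so a final linear homotopy leads to $Z\otimes\sum_jw_j\Gamma_j$.

All these matrices are Hermitian and invertible. The bundle of positive eigenspaces therefore keeps its isomorphism class, and it is trivial at the start. Since $M$ is even, $Z$ has trace $1$. If it has $b$ negative entries, the final bundle is $E\oplus(E\oplus E^\perp)^{\oplus b}$. This is the sum of $E$ and a trivial bundle, a contradiction.

\section{Proof of Lemma \ref{lem:round}}\label{app:round}

We use the following case of \cite[Lemma~1.4]{kl}. Let a finitely supported probability law on $\R^n$ have mean zero and be within total variation distance $1/3$ of each of its translates by $6e_1,\dots,6e_n$. Then the convex hull of its support contains a point of $\{\pm1\}^n$. As in \cite{sv,gfl}, we construct such a law from squared cosines.

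Let $a_r^\top$ be the nonzero rows of $A$, and put $t=\Lambda/2$. Let $\omega(s)$ equal $1$ for $|s|\le t$, $\cos^2(\pi(|s|-t)/(2t))$ for $t\le|s|\le2t$, and $0$ otherwise. This function is even and log-concave, and its derivative is Lipschitz. Consider the probability density
\[
p(y)\propto e^{-\|y\|^2/200}\prod_r\omega(a_r^\top y),
\]
and let $P_r$ be the law obtained by omitting the $r$-th factor.

Under $P_r$, the density of $a_r^\top y/\|a_r\|$ is $e^{-s^2/200}$ times an even function. That function is log-concave by Pr\'ekopa's theorem on marginals \cite{prekopa}, and so it is nonincreasing in $|s|$. The tails are thus at most Gaussian:
\[
P_r(|a_r^\top y|>t)\le e^{-t^2/200}=1/(8N).
\]
Now $\int\partial_l^2p=0$, and $(-\ln\omega)''=\pi^2/(2t^2\omega)$ for $t<|s|<2t$. Integrating over $\{p>0\}$ gives
\begin{align*}
\int\frac{(\partial_lp)^2}p&=-\int p\,\partial_l^2\ln p\\
&\le\frac1{100}+\frac{\pi^2}{2t^2}\sum_ra_{rl}^2\,\frac{P_r(|a_r^\top y|>t)}{P_r(|a_r^\top y|\le t)}\\
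&\le\frac1{100}+\frac{\pi^2}{14t^2}<\frac1{81}.
\end{align*}
By Cauchy--Schwarz, $\int|\partial_lp|<1/9$. The total variation distance from $p$ to its translate by $6e_l$ is at most $3\int|\partial_lp|<1/3$.

Condition on a centered cube so large that these strict inequalities persist. Then round to the nearest point of $m^{-1}\Z^n$, for an integer $m\ge1$. Rounding commutes with the translations and does not increase total variation. The resulting law is symmetric and finitely supported in the convex set $\{\|Ay\|_\infty\le\Lambda+\sqrt n/m\}$. Applying the quoted lemma and letting $m\to\infty$ gives $\sigma\in\{\pm1\}^n$ with $\|A\sigma\|_\infty\le\Lambda$. The same holds for every subset of the columns.

We finish with the binary rounding of \cite{lsv}. If $x\in2^{-s}\Z^n$ with $s\ge1$, move the coordinates with odd numerator by $\pm2^{-s}$, using such signs for their columns. This leads to $2^{1-s}\Z^n$ and changes $Ax$ by at most $2^{-s}\Lambda$ in each entry. Repeating the step rounds every coordinate to its floor or ceiling, with total error at most $\Lambda$. A general $x$ is a limit of dyadic points with the same floors and ceilings.

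\section{Proof of Theorem \ref{thm:exist}}\label{app:exist}

Let $U_j^+=\{u\in\Z^n:S_j(u)\ge N\}$ and $U_j^-=\{u\in\Z^n:S_j(u)\le-1\}$. Take $u\in U_j^+$ and $u'\in U_j^-$ with $\|u-u'\|_\infty\le1$. Since $S_j(u)-S_j(u')\ge N+1$, one of the $N$ floors drops by at least $2$. For that node $i$, \eqref{eq:normal} gives
\[
1<h_{ij}(u)-h_{ij}(u')\le\alpha_i+\beta_i\|u-u'\|_1^{1/2}.
\]
By \eqref{eq:suff}, it follows that
\begin{equation}\label{eq:far}
\|u-u'\|_1>\pi\sqrt{n+1}.
\end{equation}

By strong convexity, the set $\{u:u^\top\bar h(u)\ge-2\|u\|_1\}$ is bounded. Choose an even $M\ge2$ such that $\|u\|_\infty\le M-2$ on this set. Within $\mathcal B=\{-M,\dots,M\}^n$ define
\begin{align*}
A_j^+&=\{u\in U_j^+:u_j\le M-2\}\cup\{u_j=-M\},\\
A_j^-&=\{u\in U_j^-:u_j\ge2-M\}\cup\{u_j=M\}.
\end{align*}
A pair in $A_j^+\times A_j^-$ at $\ell_\infty$-distance at most $1$ lies in $U_j^+\times U_j^-$, so it satisfies \eqref{eq:far}. By Lemma~\ref{lem:cover}, some $u\in\mathcal B$ belongs to none of the sets $A_j^\pm$.

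If $u_j>0$, then $u\notin U_j^-$, so $\bar h_j(u)\ge0$. If $u_j<0$, then $u\notin U_j^+$, so $\bar h_j(u)<2$. Hence $u^\top\bar h(u)\ge-2\|u\|_1$, and $\|u\|_\infty\le M-2$. Consequently $u$ belongs to none of the sets $U_j^\pm$, which is \eqref{eq:window}.

\section{Proof of Theorem \ref{thm:none}}\label{app:none}

Let $q=\lfloor\nu/17\rfloor\ge\nu/34$, $p=17q$, $R=\sqrt q/17$ and $\gamma=R^{-1/2}$. Then
\begin{equation}\label{eq:gamma}
\gamma\le10\,\nu^{-1/4}\le\beta/8\le\alpha .
\end{equation}

\emph{Step 1: a game without a stable profile.}
This step is a variant of the matching-pennies construction of Azrieli and Shmaya \cite[Sec.~4]{as}. We claim that some $H\in\{\pm1\}^{16q\times q}$ satisfies
\[
\|H\|^2\le408q,\qquad\|Hx\|_1\ge4q^{3/2}\ \text{ for all }x\in\{\pm1\}^q .
\]
Choose the entries independently and uniformly. For fixed $x$, the modulus $\xi$ of an entry of $Hx$ has $\mathbb E\xi^2=q$ and $\mathbb E\xi^4\le3q^2$. H\"older's inequality gives $\mathbb E\xi\ge\sqrt{q/3}$, and so $\mathbb Ee^{-s\xi}\le\exp(-s\sqrt{q/3}+s^2q/2)$ for $s\ge0$. By the Chernoff and union bounds, the second requirement fails with probability at most
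\[
2^q\exp\big(-8q(3^{-1/2}-\tfrac14)^2\big)<0.85 .
\]
The norm $\|H\|$ is at most twice the maximum of $y^\top Hx$ over $\frac14$-nets of the two unit spheres, and these nets can be chosen to form at most $9^{17q}$ pairs. By Hoeffding's inequality, the first requirement fails with probability at most $9^{17q}e^{-51q}<0.01$. This proves the claim.

Let $A=\left(\begin{smallmatrix}0&-H^\top\\H&0\end{smallmatrix}\right)$. For $\sigma\in\{\pm1\}^p$ put $t_j=\sigma_j(A\sigma)_j$. Then $\sum_jt_j=0$ and $\sum_j|t_j|\ge4q^{3/2}$, so $\sum_j(t_j)_+\ge2q^{3/2}$. The indices with $t_j<R$ contribute at most $pR=q^{3/2}$ to this sum. Since $\sum_jt_j^2\le408qp=6936q^2$, Cauchy--Schwarz gives
\begin{equation}\label{eq:many}
\#\{j:\sigma_j(A\sigma)_j\ge R\}\ge q/6936\ge10^{-6}\nu .
\end{equation}

\emph{Step 2: from payoffs to gradients.}
We use Wells' extension theorem \cite{wells} (see also \cite{alm}). Let values $V(v)\in\R$ and vectors $G(v)\in\R^n$ be given on a closed subset of $\R^n$. They are the values and gradients of a function on $\R^n$ with $\beta$-Lipschitz gradient if, for all $v,v'$ in the set,
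\begin{multline}\label{eq:wells}
V(v')-V(v)-\tfrac12\big(G(v)+G(v')\big)^\top(v'-v)\\
\le\tfrac\beta4\|v'-v\|^2-\tfrac1{4\beta}\|G(v')-G(v)\|^2 .
\end{multline}

For $v\in(\Z+\frac12)^n$, let $\sigma(v)$ be the vector of signs of its first $p$ coordinates. Let $\varphi(0)=0$ and $\varphi'(t)=(1-\gamma|t|)_+$, so that $|\varphi|\le1/(2\gamma)$. Fix $j\le p$ and prescribe
\begin{gather*}
s(v)=\clip\big((A\sigma(v))_j/R\big),\\
V(v)=\varphi(v_j)s(v),\qquad G(v)=\varphi'(v_j)s(v)\,e_j .
\end{gather*}
Two points at distance $r$ differ in at most $r^2$ signs. Therefore
\[
|s(v')-s(v)|\le2\min\{1,\gamma^2r^2\}\le2\gamma r,
\]
and $\|G(v')-G(v)\|\le3\gamma r$. Moreover,
\begin{multline*}
V(v')-V(v)-G(v)^\top(v'-v)=\varphi(v_j')\big(s(v')-s(v)\big)\\
+s(v)\big(\varphi(v_j')-\varphi(v_j)-\varphi'(v_j)(v_j'-v_j)\big)
\end{multline*}
has modulus at most $\frac32\gamma r^2$. The left side of \eqref{eq:wells} is half the difference of two such expressions, so it is at most $\frac32\gamma r^2$. By \eqref{eq:gamma}, the right side is at least $(2-\frac9{32})\gamma r^2$. Hence the data extend to a function $V_j$ with $\beta$-Lipschitz gradient.

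\emph{Step 3: the instance.}
Put $V_i=0$ for $i>p$ and use \eqref{eq:switch}. Take any $u\in\Z^n$, and any $j$ counted in \eqref{eq:many} for $\sigma=\sigma(v)$. Then $\partial_jV_i(v)=0$ for $i\ne j$, while
\[
\alpha|v_j|+\sgn(v_j)\,\partial_jV_j(v)=\alpha|v_j|+(1-\gamma|v_j|)_+\ge1 .
\]
By Lemma~\ref{lem:switch}, $u$ is not a weak rest point, and \eqref{eq:map} changes every such coordinate.

\section{Proof of Theorem \ref{thm:qexist}}\label{app:qexist}

For $y\in\R^N$ with mean $\bar y$, define
\[
\psi(y)=\max\Big\{t\in\R:\sum_i\lfloor y_i-t\rfloor\ge0\Big\}.
\]
Then $0\le\sum_i\lfloor y_i\rfloor\le N-1$ exactly when $0\le\psi(y)<1$. The function $\psi$ is monotone and satisfies $\psi(y+t\one)=\psi(y)+t$, so it is $1$-Lipschitz for $\|\cdot\|_\infty$. Also $\bar y-1\le\psi(y)\le\bar y$. With $W_i$ as in \eqref{eq:normal}, put
\[
g_j(x)=\psi\big((-\partial_jW_i(x))_i\big)-\tfrac12 .
\]
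Then $\|g(x)\|\le\beta\|x\|+C$ for a constant $C$, and
\begin{equation}\label{eq:psi}
\psi\big((h_{ij}(u))_i\big)-\tfrac12=g_j(u)-\alpha u_j .
\end{equation}
The hypothesis gives $\delta:=\frac12(1-\alpha)-\beta\Lambda>0$.

Suppose first that the costs are quadratic. Let $\chi:\R\to\R$ be continuous, equal to the nearest integer at distance at least $\delta/2$ from $\Z+\frac12$, and affine on each remaining interval. Apply it to vectors componentwise. Since $\beta<\alpha$, the map $y\mapsto g(\chi(y))/\alpha$ sends a large ball of $\R^n$ into itself. By Brouwer's theorem it has a fixed point $y$. Put $x=\chi(y)$, so that $g(x)=\alpha y$.

Each $W_i$ has a constant Hessian $\beta K_i$ with $\|K_i\|\le1$. Stacking $K_1,\dots,K_N$ gives a matrix to which Lemma~\ref{lem:round} applies. We obtain a rounding $u$ of $x$ with $\|g(u)-g(x)\|_\infty\le\beta\Lambda$. By the definition of $\chi$, every rounding of $x$ satisfies $\|u-y\|_\infty\le(1+\delta)/2$. Hence
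\[
\|g(u)-\alpha u\|_\infty\le\beta\Lambda+\frac{\alpha(1+\delta)}2\le\frac{1-\delta}2 .
\]
By \eqref{eq:psi}, $u$ is a rest point. It remains one if every $h_{ij}(u)$ changes by less than $\delta/2$.

In the twice differentiable case, apply this to the second-order Taylor polynomials of the $f_i$ at $z^*$. They have constants $(\mu,L)$, and their sum is minimized at $z^*$. Their rest point $z=\Delta u$ has $0\le\bar h_j(u)<2$ for all $j$, so $\|z-z^*\|\le2\sqrt n\rho\Delta/\mu$. At $z$, the true gradients differ from the Taylor gradients by $o(\Delta)$. The $h_{ij}(u)$ therefore change by $o(1)$ as $\Delta\to0$, while $\delta$ does not depend on $\Delta$.

\section{Proof of Theorem \ref{thm:qnone}}\label{app:qnone}

By Remark~\ref{rem:trivial} we may assume $\rho\ge L$. Then $B=2/\alpha$ and $T=1/\beta$ are at least $2$. Put
\[
q=\lceil(16BT)^2\rceil,\qquad m=32^q,\qquad p=q+2^{q+1}m .
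\]
Since $BT=8\rho^2/(L^2-\mu^2)\ge8$, the hypothesis gives $5q\le17^4\rho^4/(L^2-\mu^2)^2\le\ln\nu$. Thus $p\le e^{5q}\le\nu$.

\emph{Step 1: the instance.}
We use the first $p$ coordinates of $v=u+\frac12\one$. The vector $x=(v_1,\dots,v_q)$ has norm at least $\sqrt q/2$. The remaining coordinates are arranged to detect its direction and push against it.

Split them into groups of size $m$, with two groups for each $a\in\{\pm q^{-1/2}\}^q$. Let $y_a$ and $y_a'$ be the means of $v$ over the first and the second group of $a$, and put
\[
w_a=2B\sqrt q\,y_a,\qquad r_a=w_a-4Ty_a' .
\]
Assign to each $j\le p$ the linear form
\[
\ell_j(v)=\begin{cases}
3T\sqrt q\,\sum_aa_jr_a,&j\le q,\\
\frac12(w_a-a^\top x),&j\text{ in the first group of }a,\\
-2^{q+1}Tr_a,&j\text{ in the second group of }a.
\end{cases}
\]
Since $BT\le\sqrt q/16$ and $B,T\ge2$, the coefficient of any group coordinate in any form has modulus at most $q2^q/(4m)\le4^q/(8m)$. In each form, these coefficients have squared sum at most $1/32$, and the coefficients of $x$ have squared sum at most $1/4$. Hence $\ell_j(v)=b_j^\top v$ with $\|b_j\|\le1$ and $\|b_j\|_\infty\le q^{-1/2}$.

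In \eqref{eq:switch} take $V_i(v)=\frac\beta2v_i\ell_i(v)$ for $i\le p$, and $V_i=0$ otherwise. These are quadratic functions whose Hessians have norm at most $\beta$. For $i,j\le p$, with $\delta_{ij}$ the Kronecker symbol,
\begin{equation}\label{eq:dV}
\partial_jV_i(v)=\tfrac\beta2\big(\delta_{ij}\ell_j(v)+v_ib_{ij}\big).
\end{equation}

\emph{Step 2: constraints at a weak rest point.}
Suppose that $u$ is a weak rest point. Then $0\le\sum_ih_{ij}\le2N-1$, so for $j\le p$,
\[
\Big|N\alpha v_j+\sum_i\partial_jV_i(v)\Big|<N .
\]
Choose $j\le p$ with $|v_j|$ maximal. By \eqref{eq:dV}, the sum has modulus at most $\beta p|v_j|/\sqrt q\le N\alpha|v_j|/2$. It follows that $|v_j|<B$ for all $j\le p$.

Consequently $|\partial_jV_i(v)|\le\beta B/(2\sqrt q)<\alpha/2\le\alpha|v_j|$ for all $j\le p$ and $i\ne j$. The second condition of Lemma~\ref{lem:switch} must therefore fail. As $\frac\beta2|b_{jj}|\le\alpha$, this gives
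\begin{equation}\label{eq:sign}
\sgn(v_j)\,\ell_j(v)\le T\qquad\text{for all }j\le p .
\end{equation}
In particular, a group whose form exceeds $T$ has mean at most $-\frac12$, and a group whose form is below $-T$ has mean at least $\frac12$.

\emph{Step 3: a contradiction.}
If $w_a-a^\top x>2T$, then $y_a\le-\frac12$. This gives $w_a\le-B\sqrt q\le a^\top x$, which is absurd. By symmetry,
\[
|w_a-a^\top x|\le2T\qquad\text{for all }a .
\]
If $r_a>2^{-q-1}$, then $y_a'\ge\frac12$, so $w_a>2T$ and $a^\top x>0$. Likewise, $r_a<-2^{-q-1}$ implies $a^\top x<0$. Put $X=\|x\|_1/\sqrt q\ge\sqrt q/2$. Since $|a^\top x|\le X$, we have
\[
r_a\,a^\top x\ge-2^{-q-1}X\qquad\text{for all }a .
\]
For $a=\sgn(x)/\sqrt q$ we have $a^\top x=X$ and $r_a\ge X-2T-4TB\ge1$. Summing over the $2^q$ vectors $a$ gives $\sum_ar_a\,a^\top x\ge X/2$, and so
\[
\sum_{j\le q}x_j\ell_j(v)=3T\sqrt q\sum_ar_a\,a^\top x\ge\tfrac32T\|x\|_1 .
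\]
By \eqref{eq:sign}, the left side is at most $T\|x\|_1$. Since $x\ne0$, this is a contradiction, and the instance is restless.

\begin{thebibliography}{99}

\bibitem{boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, ``Distributed optimization and statistical learning via the alternating direction method of multipliers,'' \emph{Found. Trends Mach. Learn.}, vol.~3, 2011.

\bibitem{han} B. Han, X. Du, K. H. Johansson, and A. I. Rikos, ``Decentralized linearized consensus ADMM with efficient quantized communication,'' arXiv:2607.19074, 2026.

\bibitem{protocol} A. I. Rikos, C. N. Hadjicostis, and K. H. Johansson, ``Non-oscillating quantized average consensus over dynamic directed topologies,'' \emph{Automatica}, vol.~146, 110621, 2022.

\bibitem{async} A. I. Rikos, W. Jiang, T. Charalambous, and K. H. Johansson, ``Asynchronous distributed optimization via ADMM with efficient communication,'' in \emph{Proc. IEEE CDC}, 2023, pp.~7002--7008.

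\bibitem{quagd} A. I. Rikos, W. Jiang, T. Charalambous, and K. H. Johansson, ``Distributed optimization with gradient descent and quantized communication,'' \emph{IFAC-PapersOnLine}, vol.~56, no.~2, pp.~5900--5906, 2023.

\bibitem{wu} R. Wu, X. Du, M. Doostmohammadian, K. H. Johansson, and A. I. Rikos, ``Distributed optimization with Nesterov momentum and finite-time quantized averaging over directed networks: Extended version,'' arXiv:2604.16906, 2026.

\bibitem{stopping} A. I. Rikos, W. Jiang, T. Charalambous, and K. H. Johansson, ``Distributed optimization with efficient communication, event-triggered solution enhancement, and operation stopping,'' arXiv:2504.16477, 2025.

\bibitem{elchamie} M. El Chamie, J. Liu, and T. Ba\c{s}ar, ``Design and analysis of distributed averaging with quantized communication,'' arXiv:1403.4696, 2014.

\bibitem{zhuchen} S. Zhu and B. Chen, ``Quantized consensus by the ADMM: Probabilistic versus deterministic quantizers,'' arXiv:1502.01053, 2015.

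\bibitem{zhuhong} S. Zhu, M. Hong, and B. Chen, ``Quantized consensus ADMM for multi-agent distributed optimization,'' arXiv:1510.08736, 2015.

\bibitem{gfl} S. Guo, E. X. Fang, and J. Lu, ``Vector balancing via directional total variation,'' arXiv:2609.11189, 2026.

\bibitem{kl} S. R. Karingula and S. Lovett, ``An elementary proof of the Koml\'os conjecture,'' arXiv:2609.20979, 2026.

\bibitem{huang} H. Huang, ``Induced subgraphs of hypercubes and a proof of the sensitivity conjecture,'' \emph{Ann. of Math.}, vol.~190, pp.~949--955, 2019.

\bibitem{zeidler} R. Zeidler, ``Band width estimates via the Dirac operator,'' \emph{J. Differential Geom.}, vol.~122, 2022.

\bibitem{wxy} J. Wang, Z. Xie, and G. Yu, ``A proof of Gromov's cube inequality on scalar curvature,'' \emph{J. Differential Geom.}, 2024.

\bibitem{boas} R. P. Boas, \emph{Entire Functions}. Academic Press, 1954.

\bibitem{abs} M. F. Atiyah, R. Bott, and A. Shapiro, ``Clifford modules,'' \emph{Topology}, vol.~3, suppl.~1, pp.~3--38, 1964.

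\bibitem{sv} G. Smirnov and R. Vershynin, ``Discrepancy and Fisher information,'' arXiv:2605.13107, 2026.

\bibitem{prekopa} A. Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, pp.~335--343, 1973.

\bibitem{lsv} L. Lov\'asz, J. Spencer, and K. Vesztergombi, ``Discrepancy of set-systems and matrices,'' \emph{European J. Combin.}, vol.~7, pp.~151--160, 1986.

\bibitem{as} Y. Azrieli and E. Shmaya, ``Lipschitz games,'' \emph{Math. Oper. Res.}, vol.~38, no.~2, pp.~350--357, 2013; arXiv:1107.1520.

\bibitem{wells} J. C. Wells, ``Differentiable functions on Banach spaces with Lipschitz derivatives,'' \emph{J. Differential Geom.}, vol.~8, pp.~135--152, 1973.

\bibitem{alm} D. Azagra, E. Le Gruyer, and C. Mudarra, ``Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces,'' \emph{J. Funct. Anal.}, vol.~274, 2018.

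\end{thebibliography}

\end{document}
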